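# A DOUBLY LOGARITHMIC METHOD FOR MONOTONE POLYNOMIAL EQUATIONS OF FIXED DEGREE, AND THE COMPLEXITY OF POLYNOMIAL SPLIT EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study split generalized equilibrium and fixed point problems on polyhedra, with polynomial data of fixed degree that satisfy the usual monotonicity and convexity conditions on the whole Euclidean space. We first give an iterative method that approximates the zero of a strongly monotone polynomial map in $n$ variables with $n^{O(1)}(\log\log H)^2$ exact arithmetic operations. Here $H$ bounds the coefficients, the inverse modulus of monotonicity and the inverse accuracy. For rational data and a bounded number of inequality constraints, we deduce that the existence of a common solution can be decided in polynomial time with an oracle for PosSLP, the sign problem for arithmetic circuits. This needs neither strong monotonicity nor a regularity condition. Conversely, the existence problem is PosSLP-hard for quartic bifunctions and one inequality. For arbitrary polyhedra it lies in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$. We also show that, for each fixed $d\ge4$, deciding whether a convex polynomial of degree at most $d$ takes a nonpositive value is polynomial-time Turing equivalent to PosSLP.

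*2020 Mathematics Subject Classification:* 47H05, 65K15, 90C33, 90C60.

*Keywords:* Split equilibrium problem, monotone polynomial map, iterative method, convex polynomial programming, PosSLP.

## 1. Introduction

Let $C\subseteq\mathbb R^{n_1}$ and $Q\subseteq\mathbb R^{n_2}$ be closed convex sets, and let $L:\mathbb R^{n_1}\to\mathbb R^{n_2}$ be linear. For bifunctions $F,\phi$ on $C$, write $GEP(F,\phi)$ for the set of $x\in C$ with
$$F(x,y)+\phi(x,y)\ge0\quad\text{for all }y\in C.$$
In 2013, Kazmi and Rizvi [10] coupled a problem of this kind on $C$ with another on $Q$. Adding a fixed point constraint gives the set
$$\Gamma=\{x\in GEP(F_1,\phi_1):\ Lx\in GEP(F_2,\phi_2),\ Sx=x\}.\tag{1.1}$$

In 2025, Olona and Narain [13] proposed an inertial viscosity method for (1.1) in Hilbert spaces, with $S$ demimetric. As is customary, they assume $\Gamma\neq\emptyset$, treat the equilibrium resolvents as available, and give no rate. This leaves two basic questions. How hard is it to tell whether a common solution exists? How much work does a given accuracy require? The first question is delicate for split problems, because both parts may be well conditioned while their solutions miss each other by an extremely small amount.

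We study these questions for polynomial data, where several approaches are known. Borwein, Li and Tam [6] obtained sublinear rates for fixed point iterations from Hölder error bounds. The ellipsoid method solves Lipschitz monotone variational inequalities on compact convex sets to tolerance $\varepsilon$ at a cost polynomial in the dimension and $\log(1/\varepsilon)$; see [12] and [7, Theorem 2.7]. Renegar's general algebraic method [14] depends on $\varepsilon$ only through $\log\log(1/\varepsilon)$, but is exponential in the dimension. Newton's method has the doubly logarithmic dependence only near a nonsingular solution.

In 2025, Slot, Steurer and Wiedmer [16] proved that a convex polynomial $f$ can be minimized approximately over a polyhedron $X$ in polynomial time. They also considered the exact problem
$$\text{is there }x\in X\text{ with }f(x)\le0\,?\tag{1.2}$$
Their Table 1 lists its complexity as unknown for degrees four and higher. It also leaves open whether positive quartic instances have short rational witnesses.

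Our answers involve PosSLP [1], the problem of deciding whether the integer computed from $1$ by a given circuit with gates $+,-,\times$ is positive. We fix the degree and prove the following.

**(I)** Let a polynomial map on $\mathbb R^n$ have coefficients bounded by $H=2^{2^k}$ and be strongly monotone with modulus $1/H$. Then its zero can be found to accuracy $1/H$ in $n^{O(1)}k^2$ arithmetic operations (Theorem 3.5). In this range the bounds above are exponential in either $k$ or $n$.

**(II)** Under Assumption 2.1 below, with a bounded number of inequality constraints, deciding whether $\Gamma\ne\emptyset$ reduces in polynomial time to PosSLP. It is PosSLP-hard for degree four and one inequality. With arbitrarily many inequalities it lies in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$, and hence in the counting hierarchy (Theorems 3.7 and 4.4).

**(III)** The same upper bounds hold for (1.2), which is PosSLP-hard already for unconstrained strongly convex quartics. Short rational witnesses need not exist for convex quartics (Example 4.2).

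The count in (I) concerns exact arithmetic, not bit operations. Its exponent depends on the degree, and we make no claim of practical efficiency. We do not determine whether a deterministic reduction to PosSLP exists for arbitrary polyhedra.

The method follows a shrinking family of neighbourhoods of the solution. This family has $O(n^2)$ straight stretches, and each can be crossed in few long steps. The plan is inspired by the work of Vavasis and Ye [18] on linear programming. Our weights are related to Schulz's normal form for convex functions [15], and the long step is a form of deflation [11]. Lemma 3.2 uses the determinant exchange argument of [2]. Etessami, Stewart and Yannakakis [9] combined Newton's method with PosSLP for probabilistic polynomial systems, and Tarasov and Vyalyi [17] proved PosSLP-hardness for semidefinite programming. Our lower bound uses commutators in the manner of [5, 8].

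Section 2 contains the preparatory results. Section 3 presents the algorithm and the upper bounds, and Section 4 gives the examples that prove hardness.

## 2. Preliminaries

**Assumption 2.1.** The integer $d$ is fixed, and the data of (1.1) satisfy the following conditions.

- (A1) $F_i,\phi_i,S$ are polynomial of degree at most $d$, with rational coefficients, and $L$ is rational.
- (A2) On the whole space, $\Theta_i=F_i+\phi_i$ satisfies $\Theta_i(x,x)=0$ and $\Theta_i(x,y)+\Theta_i(y,x)\le0$, and $\Theta_i(x,\cdot)$ is convex.
- (A3) $I-S$ is monotone on $\mathbb R^{n_1}$.
- (A4) $C$ and $Q$ are given by rational linear equations and a total of $m$ rational linear inequalities.

Condition (A3) covers every polynomial map that has a fixed point $p$ and is demimetric on $\mathbb R^{n_1}$. Indeed, the inequality $\langle x-p,x-Sx\rangle\ge\frac{1-\kappa}2|x-Sx|^2$, with $\kappa<1$, forces linear growth. So $S$ is affine, and the same inequality shows that $I-S$ is monotone.

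Monotonicity and convexity are promises: algorithms and complexity statements refer only to inputs that satisfy them. An *operation* is an exact addition, subtraction, multiplication, division or comparison.

**Lemma 2.2** ([1]). *An algorithm that uses polynomially many operations on rational inputs, with rational constants, can be simulated in polynomial time with a PosSLP oracle. Moreover, PosSLP lies in the counting hierarchy.*

The next statement combines the degree and coefficient bounds for quantifier elimination [3] with Cauchy's bound for roots.

**Lemma 2.3.** *Let a subset of $\mathbb R$ be defined by a first-order formula of length $\ell$, with boundedly many quantifier alternations and integer polynomials of bounded degree. Then its nonzero boundary points have modulus between $2^{-2^{q(\ell)}}$ and $2^{2^{q(\ell)}}$, where the polynomial $q$ depends only on the two bounds.*

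From now on $n\ge2$ and $\omega=(d+1)!$. The letter $c$ and the constants in $O(\cdot)$ depend only on $d$. We write $a\lesssim b$ for $a\le n^{O(1)}b$, and $a\approx b$ if $a\lesssim b\lesssim a$. When these symbols occur in a hypothesis, the exponents in the conclusion may depend on those in the hypothesis.

The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|P\|$ is the largest modulus of a coefficient of a polynomial map $P$. If $P$ has bounded degree and $n^{O(1)}$ variables and components, then
$$\|P\|\approx\sup_{|u|\le1}|P(u)|.$$
To see this, note that there are $n^{O(1)}$ monomials and that each involves boundedly many variables.

**Lemma 2.4.** *Let $B:\mathbb R^n\to\mathbb R^n$ be a monotone polynomial map of degree at most $d$. Put*
$$g_z(v)=\langle B(z+v)-B(z),v\rangle=\sum_{j=2}^{d+1}g_{z,j}(v),$$
*where $g_{z,j}$ is homogeneous of degree $j$. Let $K_z$ be the skew part of $DB(z)$, and put $\widetilde B_z(v)=B(z+v)-B(z)-K_zv$. Then:*

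1. $c^{-1}g_z(v)\le\max_j|g_{z,j}(v)|\le c\,g_z(v)$;
2. $|\langle\widetilde B_z(u),v\rangle|\le c\,(g_z(u)+g_z(v))$;
3. $g_z(u+v)\le c\,(g_z(u)+g_z(v))$;
4. $g_{z+u}(v)\le c\,(g_z(u)+g_z(v))$.

*Proof.* We may assume $z=0$ and $B(0)=0$, and we drop the subscript.

By monotonicity, $0\le g(\sigma v)\le g(v)$ for $0\le\sigma\le1$. Equivalence of norms on univariate polynomials gives (1). In particular, $g(\lambda v)\le c\max\{1,|\lambda|^{d+1}\}g(v)$ for all real $\lambda$.

For $|\sigma|,|\tau|\le1$, monotonicity also gives
$$p(\sigma,\tau):=\tau\langle B(\sigma u),v\rangle+\sigma\langle B(\tau v),u\rangle\le g(\sigma u)+g(\tau v)\le c\,(g(u)+g(v)).$$
The four numbers $p(\pm\sigma,\pm\tau)$ sum to zero. Hence $|p|$, and therefore each coefficient of $p$, obeys a bound of the same form. For $j\ge2$, the coefficient of $\sigma^j\tau$ is the part of $\langle\widetilde B(u),v\rangle$ of degree $j$ in $u$. For $j=1$ it is twice that part. This proves (2).

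Let $y=u+v$ and $\lambda>0$. By (2),
$$g(y)=\langle\widetilde B(y),u\rangle+\langle\widetilde B(y),v\rangle\le\frac c\lambda\bigl(2g(y)+g(\lambda u)+g(\lambda v)\bigr).$$
Taking $\lambda=4c$ proves (3). Finally, $g_u(v)=\langle\widetilde B(u+v)-\widetilde B(u),v\rangle$, so (4) follows from (2) and (3). $\square$

**Definition 2.5.** A *scale* is a family $(\nu_t)_{t\in\mathbb R}$ of absolutely homogeneous functions on $\mathbb R^n$, positive off the origin, such that:

- $\nu_t(u+v)\le c\max\{\nu_t(u),\nu_t(v)\}$;
- for $v\ne0$, the function $t\mapsto\log_2\nu_t(v)$ is convex and piecewise linear, with slopes in $\{1,\dots,\omega\}$.

A matrix $M$ is a *frame* for $\nu_t$ if $\nu_t(Mu)\approx|u|$ for all $u$. The *weights* at time $t$ are
$$w_i(t)=\min_{\dim V=i}\ \max_{v\in V\setminus\{0\}}\ \frac{d^+}{dt}\log_2\nu_t(v),\qquad 1\le i\le n.$$
An interval $[s,b]$ is *straight* if $w(s)=w(b)$. On such an interval we put $\Lambda=\operatorname{diag}(2^{-w_i})$, and we call a matrix $N$ *lower* if $N_{ij}=0$ whenever $w_i\le w_j$.

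Adding vectors in pairs shows that $\nu_t(v_1+\dots+v_n)\lesssim\max_i\nu_t(v_i)$. Every lower matrix satisfies $N^\omega=0$.

**Lemma 2.6.** *For any scale, the integers split into at most $n\omega$ intervals on which the weights are constant. If $[s,b]$ is straight and $M$ is a frame for $\nu_s$, there is an orthogonal matrix $U$ such that $MU\Lambda^{t-s}$ is a frame for $\nu_t$, uniformly for $t\in[s,b]$.*

*Proof.* By convexity each $w_i(t)$ is nondecreasing in $t$, which gives the first claim. The weights are also nondecreasing in $i$.

For the second claim, assume $M=I$. Let $V_i$ attain the minimum defining $w_i(b)$, and choose orthonormal vectors $e_i\in V_i$ successively. They will be the columns of $U$. Put $\tau=t-s$ and $f_i=2^{-\tau w_i}e_i$. By convexity, $\nu_t(f_i)\le\nu_s(e_i)\lesssim1$. Hence $v=\sum a_if_i$ satisfies $\nu_t(v)\lesssim|a|$.

For the reverse inequality, let $a^{(w)}$ be the block of coordinates of weight $w$, and suppose it is nonzero. Put
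$$v_w=\sum_{w_i\ge w}a_if_i,\qquad Y=\operatorname{span}\{e_i:w_i<w\}.$$
By the definition of the weights at time $s$, the space $Y+\mathbb Rv_w$ contains a unit vector $y+\lambda v_w$ whose slope is at least $w$ from time $s$ on. Orthogonality gives $|y|\le1$ and $|\lambda|2^{-\tau w}|a^{(w)}|\le1$. Therefore
$$2^{\tau w}\lesssim\nu_t(y+\lambda v_w)\lesssim2^{\tau(w-1)}+2^{\tau w}\frac{\nu_t(v_w)}{|a^{(w)}|}.$$
If $2^\tau$ exceeds a sufficiently large power of $n$, the first term on the right can be absorbed. Then
$$|a^{(w)}|\lesssim\nu_t(v_w)\lesssim\nu_t(v)+\sum_{w'<w}|a^{(w')}|,$$
and induction over the at most $\omega$ blocks gives $|a|\lesssim\nu_t(v)$. In the remaining case $2^\tau\lesssim1$, and the claim follows from $\nu_t\approx\nu_s$. $\square$

The next lemma recovers the weights of a straight interval, and approximately its directions, from a short initial part. Let
$$h=\lceil c_1\log_2n\rceil,$$
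where $c_1$ is a large integer to be chosen later. The exponents in the estimates of Lemma 2.7 and in the proof of Lemma 3.4 do not depend on $c_1$. Operation counts may depend on it.

**Lemma 2.7.** *Let $[s,b]$ be straight with $b-s\ge h$, and let $M_0,M_1$ be frames for $\nu_s,\nu_{s+h}$. From $M_0$ and $M_1$ one can compute, in $n^{O(1)}$ operations, the weights and a frame $G_0$ for $\nu_s$ with the following property. There is a lower matrix $N^*$ with $|N^*|\lesssim2^{-h}$ such that $G_0(I+N^*)\Lambda^{t-s}$ is a frame for $\nu_t$, uniformly for $t\in[s,b]$.*

*Proof.* By Lemma 2.6, $Y=M_0^{-1}M_1$ equals $U\Lambda^hZ$ with $|Z^{\pm1}|\lesssim1$. So the $i$th largest eigenvalue of $YY^T$ is $\approx2^{-2hw_i}$.

Compute an orthogonal matrix $\widehat U$ such that $\widehat U^TYY^T\widehat U$ is within $2^{-3\omega h}$ of a diagonal matrix with nonincreasing entries. The required accuracy is $n^{-O(1)}$. Jacobi's method therefore does this in $n^{O(1)}$ operations, with plane rotations taken from a rational grid of mesh $n^{-O(1)}$. For large $c_1$ the diagonal entries identify the integers $w_i$, and $Y=\widehat U\Lambda^h\widehat Z$ with $|\widehat Z^{\pm1}|\lesssim1$.

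The orthogonal matrix $O=\widehat U^TU$ satisfies
$$O=\Lambda^h\widehat ZZ^{-1}\Lambda^{-h},\qquad O^T=\Lambda^hZ\widehat Z^{-1}\Lambda^{-h}.$$
Thus $|O_{ij}|\lesssim2^{-h}$ whenever $w_i\ne w_j$, and the diagonal blocks of $O$ are nearly orthogonal. Block elimination gives $O=(I+N^*)R$. Here $N^*$ is lower, $|N^*|\lesssim2^{-h}$, $|R^{\pm1}|\lesssim1$, and $R_{ij}=0$ for $w_i>w_j$.

Put $G_0=M_0\widehat U$. For $\tau\ge0$,
$$G_0(I+N^*)\Lambda^\tau=(M_0U\Lambda^\tau)(\Lambda^{-\tau}R^{-1}\Lambda^\tau).$$
The last factor and its inverse have norm $\lesssim1$, because this conjugation enlarges no entry of $R^{\pm1}$. $\square$

Call a polynomial map $P$ of degree at most $d+1$ *tame* if
$$P(0)=0,\qquad\|P\|\lesssim1,\qquad|u|\lesssim(1+|P(u)|)^d\ \text{ for all }u.$$

**Lemma 2.8.** *There is $\theta=\theta(d)\in(0,1]$ with the following property. Let $P$ be tame. Let the vector $a$ and the matrices $N_1,N_2$ have norm at most $1$, with $N_1^\omega=0$ and $N_2^\omega=0$. Put*
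$$R(u)=DP(u)(a+N_1u)+N_2P(u).$$
*Then $|a|\lesssim\|R\|^\theta$. If $a=0$ and $N_2=0$, then $|N_1|\lesssim\|R\|^\theta$.*

*Proof.* We may assume $\|R\|\le1$. The flow $\varphi_\tau(u)$ of the vector field $a+N_1u$ is a polynomial in $\tau$ of degree at most $\omega$, and so are the matrices $e^{\pm\tau N_2}$. Also,
$$\frac d{d\tau}\,e^{\tau N_2}P(\varphi_\tau(u))=e^{\tau N_2}R(\varphi_\tau(u)).$$
Hence, for $|u|\le1$, $T\ge1$ and $0\le\tau\le T$,
$$|P(\varphi_\tau(u))-e^{-\tau N_2}P(u)|\lesssim T^c\|R\|.$$
Take $T=\|R\|^{-1/c}$, or let $T\to\infty$ if $R=0$. If $u=0$ or $N_2=0$, then $|P(\varphi_\tau(u))|\lesssim1$ on $[0,T]$, so tameness gives $|\varphi_\tau(u)|\lesssim1$ there. Markov's inequality for the derivative at $\tau=0$ now gives $|a+N_1u|\lesssim1/T$. Both claims follow. $\square$

## 3. Main results

Let $k\ge1$ and $H=2^{2^k}$. Let $A_0$ be a polynomial map on $\mathbb R^n$ whose real coefficients have modulus at most $H$, and suppose that
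$$\langle A_0x-A_0y,x-y\rangle\ge H^{-1}|x-y|^2\quad\text{for all }x,y.\tag{3.1}$$
Increasing $k$ by $O(\log n)$, we may assume $n\le H$. Increasing $d$, we may assume that $d$ is odd and exceeds $\deg A_0$. Put
$$A(x)=A_0(x)+H^{-3(d+1)}|x|^{d-1}x.$$
This map also satisfies (3.1). Its zero $x^*$ and the zero $p_0$ of $A_0$ have norm at most $H^3$, and
$$|x^*-p_0|\le H|A(p_0)|\le H^{-2}.\tag{3.2}$$

Write $g(v)=\langle A(x^*+v),v\rangle=\sum_jg_j(v)$, with $g_j$ homogeneous of degree $j$, and define
$$\nu_t(v)=\max_{2\le j\le d+1}\bigl(2^{\omega t}|g_j(v)|\bigr)^{1/j}.\tag{3.3}$$
By Lemma 2.4(1) and (3), this is a scale, and
$$c^{-1}\min\{\nu_t(v)^2,\nu_t(v)^{d+1}\}\le2^{\omega t}g(v)\le c\max\{\nu_t(v)^2,\nu_t(v)^{d+1}\}.\tag{3.4}$$

A pair $(x,M)$ is *$\rho$-adapted at time $t$* if
$$\nu_t(x-x^*)\le\rho,\qquad\rho^{-1}|u|\le\nu_t(Mu)\le\rho|u|\ \text{ for all }u.$$
Since $x^*$ is unknown, we need a version of this condition that can be checked. For an integer $t$, the *normalized map* of the pair is the monotone map
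$$B(u)=2^{\omega t}M^TA(x+Mu).$$
Write the symmetric part of $DB(u)$ as $\Sigma(u)=\sum_\alpha\Sigma_\alpha u^\alpha$, and put $W=\sum_\alpha\Sigma_\alpha^2$. The pair is *certified at time $t$* if
$$|B(0)|\le1,\qquad n^{-c_0}I\preceq W\preceq n^{c_0}I.\tag{3.5}$$
This test takes $n^{O(1)}$ operations, and it implies that $M$ is invertible. We also put
$$\bar M=M(I+K)^{-1},\quad\text{where $K$ is the skew part of }DB(0).$$

Lemma 3.2 provides a *corrector*, which turns a $\rho$-adapted pair into a certified one. The algorithm runs it with $\rho=n^{c_2}$, and uses the times $t_1=-t_0=c_32^k$. The integers $c_0,c_1,c_2,c_3$ depend only on $d$ and are chosen sufficiently large, in this order.

**Algorithm.**

**Initialization.** Put $s=t_0$, and apply the corrector to $(0,\,H^32^{-\omega t_0/(d+1)}I)$.

**Iterative process.** Let $(x_0,M_0)$ be certified at time $s$. If $s\ge t_1$, output $x_0$. Otherwise perform the following round.

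1. Apply the corrector to $(x_0,M_0)$ at time $s+h$, obtaining $(x_1,M_1)$.

2. Apply the procedure of Lemma 2.7 to $M_0,M_1$, obtaining $w,\Lambda,G_0$. Apply it to $\bar M_0,\bar M_1$, obtaining $\bar w,\bar\Lambda,\bar G_0$.

3. Let $\xi=(a,N,\bar N)$, where $a\in\mathbb R^n$, $N$ is lower for $w$, and $\bar N$ is lower for $\bar w$. Put
$$z=x_1+\bar G_0a,\qquad G=G_0(I+N),\qquad\bar G=\bar G_0(I+\bar N),$$
$$\gamma(u)=2^{\omega s}\langle A(z+Gu)-A(z),Gu\rangle,\qquad P(u)=2^{\omega s}G^TA(z+\bar Gu).\tag{3.6}$$
Give the coefficient of $u^\alpha$ in $\gamma$ the weight $w\cdot\alpha$, and the coefficient of $u^\alpha$ in $P_i$ the weight $w_i+\bar w\cdot\alpha$. Let $\Phi(\xi)$ list all coefficients of weight less than $\omega$. Starting from $\xi=0$, make $\lceil\log_2(2t_1)\rceil$ Gauss–Newton steps
$$\xi\leftarrow\xi-(J^TJ)^{-1}J^T\Phi(\xi),\qquad J=D\Phi(\xi).$$

4. With the resulting $z$ and $G$, apply the corrector to $(z,G\Lambda^\Delta)$ at time $s+\Delta$, for each $\Delta=1,2,4,\dots$ not exceeding $2t_1$.

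5. Among the certified pairs found in Steps 1 and 4, continue with one whose time is largest.

A computation in Steps 2–4 is abandoned if it divides by zero or exceeds the operation bound of the relevant lemma. These steps can thus be attempted even when the hypotheses of the lemmas fail.

We first prove four lemmas. In their proofs, $\hat g_z$ denotes the function of Lemma 2.4 for the normalized map $B$, and $u^*=M^{-1}(x^*-x)$ is the zero of $B$.

**Lemma 3.1.** *A certified pair is $n^{O(1)}$-adapted.*

*Proof.* By (3.5), $\|\Sigma\|\lesssim1$. Hence $\hat g_0\lesssim1$ on the unit ball.

Let $v$ be a unit vector. The lower bound on $W$ gives a point $u$ with $|u|\le1$ and $|\Sigma(u)v|\gtrsim1$. Since $\Sigma(u)$ is positive semidefinite with norm $\lesssim1$, it follows that $\langle\Sigma(u)v,v\rangle\gtrsim1$. By Lemma 2.4(1) and (4),
$$\lambda^2\lesssim\hat g_u(\lambda v)\lesssim1+\hat g_0(\lambda v).$$
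Thus $|y|^2\lesssim1+\hat g_0(y)$ for all $y$.

Now $\hat g_0(u^*)=-\langle B(0),u^*\rangle\le|u^*|$. Hence $|u^*|\lesssim1$ and $\hat g_{u^*}(-u^*)=\hat g_0(u^*)\lesssim1$. Applying Lemma 2.4(4) in both directions gives
$$1+\hat g_0(y)\approx1+\hat g_{u^*}(y)=1+2^{\omega t}g(My).$$
By (3.4) and homogeneity, $\nu_t(My)\approx|y|$. In particular $\nu_t(x-x^*)\lesssim1$. $\square$

Every round therefore starts with the same constants, so losses do not accumulate.

**Lemma 3.2.** *For a suitable $c_0$, a certified pair at time $t$ can be computed from any $\rho$-adapted pair at time $t$ in $(n\rho)^{O(1)}$ operations, given $2^t$.*

*Proof.* We first improve the point. We have $|u^*|\le\rho^2$. By Lemma 2.4(2), $B(u^*+v)$ is a skew linear map of $v$ plus a map with coefficients at most $(n\rho)^{O(1)}$. Hence $R(u)=B(u)-Ku$ is monotone and has a known Lipschitz constant $\lambda=(n\rho)^{O(1)}$ on the ball of radius $2\rho^2$.

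For $\tau>0$ and $\alpha=\tau/\lambda^2$, iterate
$$u_0=0,\qquad u_{i+1}=\bigl((1+\alpha\tau)I+\alpha K\bigr)^{-1}\bigl(u_i-\alpha R(u_i)\bigr).$$
The zero of $B+\tau I$ has norm at most $|u^*|$. Each step multiplies the distance to it by at most $(1+\alpha\tau)^{-1/2}$, so the iterates stay in the ball. Moreover,
$$B(u_{i+1})=\alpha^{-1}(u_i-u_{i+1})-\tau u_{i+1}+R(u_{i+1})-R(u_i).$$
For any prescribed constant $c'$, a choice $\tau=(n\rho)^{-O(1)}$ therefore gives $|B(u_i)|\le(n\rho)^{-c'}$ after $(n\rho)^{O(1)}$ steps. Put $x'=x+Mu_i$. Then $\nu_t(x'-x^*)\le3\rho^3$, whatever $c'$ is.

Next we improve the matrix. Define $\mu$ as in (3.3), with base point $x'$ in place of $x^*$. We can compare $\mu(v)$ with given numbers exactly. By Lemma 2.4(4) and homogeneity, $\mu$ and $\nu_t$ agree within a factor $(n\rho)^{O(1)}$.

Rescale the columns of $M$ by powers of two so that their $\mu$-values lie in $(1/2,1]$, and call the result $M'$. Then $\mu(M'u)\lesssim|u|$, independently of $\rho$. By Lemma 2.4(2), the matrix $W$ of $(x',M')$ satisfies the upper bound in (3.5) if $c_0$ is large.

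If the lower bound fails, symmetric Gaussian elimination gives $v$ with $|v|_\infty=1$ and $\langle Wv,v\rangle\le n^{1-c_0}$. The coefficients of
$$\sigma\mapsto\hat g_0(\sigma v)=\sigma\int_0^\sigma\langle\Sigma(rv)v,v\rangle\,dr$$
are then $\lesssim n^{-c_0/2}$, with an implied exponent independent of $c_0$. So $\mu(M'v)\le1/2$ if $c_0$ is large. Replace a column with $|v_j|=1$ by $M'v$, and rescale it as before. This at least doubles $|\det M'|$. Repeat until the lower bound holds.

Throughout, $|M^{-1}M'|\le(n\rho)^{O(1)}$, and initially $|\det(M^{-1}M')|\ge(n\rho)^{-O(n)}$. Hence there are $O(n\log(n\rho))$ doublings in all. The final normalized map takes the value $(M^{-1}M')^TB(u_i)$ at zero. Its norm is at most $1$ if $c'$ is large. $\square$

We have $g_{d+1}(v)=H^{-3(d+1)}|v|^{d+1}$ and $|g_j(v)|\le H^{O(1)}|v|^j$. For large $c_3$, the top-degree term attains the maximum in (3.3) at time $t_0$, so the initial pair is $1$-adapted. By Lemmas 3.1 and 3.2 and induction, certified pairs exist at all integer times $t\ge t_0$.

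The scale $\nu$ does not see the skew part $K^*$ of $DA(x^*)$, so we introduce a second scale. Split the integers of $[t_0,t_1]$ into at most $n\omega$ straight intervals for $\nu$. On each such interval $\mathcal I$, Lemma 2.6 gives frames of the form $\Omega\Lambda^t$. Define
$$\bar\nu_t(v)=\max\bigl\{\nu_t(v),\ 2^{\omega t}|\Lambda^t\Omega^TK^*v|_\infty\bigr\}.$$
This is a scale, because the new slopes are the positive integers $\omega-w_i$. Split $\mathcal I$ into straight intervals for $\bar\nu$, and call these *stretches*. There are at most $(n\omega)^2$ stretches in all.

**Lemma 3.3.** *Let $t\in\mathcal I$.*

1. *If $(x,M)$ is certified at time $t$, then $\bar M$ is a frame for $\bar\nu_t$ and $\bar\nu_t(x-x^*)\lesssim1$.*
2. *If $G,\bar G$ are frames for $\nu_t,\bar\nu_t$, then $\gamma(u)=2^{\omega t}g(Gu)$ and $P(u)=2^{\omega t}G^TA(x^*+\bar Gu)$ are tame.*

*Proof.* Let $M$ be any frame for $\nu_t$, and put $K_*=2^{\omega t}M^TK^*M$. Two frames differ by a matrix $Z$ with $|Z^{\pm1}|\lesssim1$. Together with Lemma 2.4(2), this gives
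$$\bar\nu_t(My)\approx|y|+|K_*y|,\qquad2^{\omega t}M^TA(x^*+My)=K_*y+\widetilde B(y),\qquad\|\widetilde B\|\lesssim1.\tag{3.7}$$

(1) Since $|u^*|\lesssim1$, we have $|K-K_*|\lesssim1$. Hence $\bar\nu_t(My)\approx|y|+|Ky|\approx|(I+K)y|$, where the last step uses that $K$ is skew. So $\bar M$ is a frame. Also $K_*u^*=\widetilde B(-u^*)-B(0)$ has norm $\lesssim1$, which gives the second claim.

(2) By (3.4), $\|\gamma\|\lesssim1$ and $|y|^2\lesssim1+\gamma(y)$, so $\gamma$ is tame. Apply (3.7) with $M=G$ and $y=G^{-1}\bar Gu$. Then
$$|u|\approx|y|+|K_*y|,\qquad P(u)=K_*y+\widetilde B(y),$$
so $\|P\|\lesssim1$. Since $\gamma(y)=\langle P(u),y\rangle$, we get $|y|\lesssim1+|P(u)|$. It follows that $|K_*y|\lesssim(1+|P(u)|)^d$, and $P$ is tame. $\square$

**Lemma 3.4.** *Suppose that a round starts at time $s$ in a stretch with right endpoint $b$, and that $b-s\ge h$. Then it ends at a time not less than $s+(b-s)/(4\omega)$.*

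*Proof.* We show that $\Phi$ almost vanishes at a well-conditioned point near $0$, and that Step 3 finds this point accurately.

*An approximate zero.* By Lemmas 3.1 and 3.3(1), Lemma 2.7 applies to both scales. Let $N^*,\bar N^*$ be the matrices it provides, and put $a^*=\bar G_0^{-1}(x^*-x_1)$. All slopes are at least $1$, so
$$|a^*|\lesssim\bar\nu_s(x^*-x_1)\le2^{-h}\bar\nu_{s+h}(x^*-x_1)\lesssim2^{-h}.$$
Thus $\xi^*=(a^*,N^*,\bar N^*)$ satisfies $|\xi^*|\lesssim2^{-h}$. By Lemmas 2.4(4) and 3.3(2), the expressions (3.6) are $\lesssim1$ for $|\xi|,|u|\le1$. So $\Phi$ is a polynomial map of bounded degree with $\|\Phi\|\lesssim1$.

At $\xi^*$ we have $z=x^*$. Denote the corresponding matrices by $G_*,\bar G_*$. The substitution
$$(s,G,\bar G)\mapsto(s+\tau,\,G\Lambda^\tau,\,\bar G\bar\Lambda^\tau)\tag{3.8}$$
in (3.6) multiplies each coefficient of weight $j$ by $2^{\tau(\omega-j)}$. At $\xi^*$, for $0\le\tau\le b-s$, the resulting polynomials are tame by Lemmas 2.7 and 3.3(2). Taking $\tau=b-s$ gives
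$$|\Phi(\xi^*)|\lesssim2^{-(b-s)}.\tag{3.9}$$

*Conditioning.* Let $G,\bar G$ be frames for $\nu_t,\bar\nu_t$, where $t\in[s,b]$. Consider (3.6) at $z=x^*$, with $t$ in place of $s$. Vary its arguments by
$$\delta z=\bar Ga,\qquad\delta G=GN,\qquad\delta\bar G=\bar G\bar N,\tag{3.10}$$
where $N$ and $\bar N$ are lower. The first variations are
$$\delta P(u)=DP(u)(a+\bar Nu)+N^TP(u),\qquad\delta\gamma(u)=D\gamma(u)Nu+r_a(u).$$
Here $r_a$ is the variation due to $z$. Lemma 2.4(4) and $\nu_t\le\bar\nu_t$ give $\|r_a\|\lesssim|a|$. We claim that
$$|a|+|N|+|\bar N|\lesssim\|\delta\gamma\|+\|\delta P\|.\tag{3.11}$$

Normalize the left side to $1$. Call the right side $\eta$, and assume $\eta\le1$. We apply Lemma 2.8 three times. Applied to $P$, it gives $|a|\lesssim\eta^\theta$. Then $\|D\gamma(u)Nu\|\lesssim\eta^\theta$, so applied to $\gamma$ it gives $|N|\lesssim\eta^{\theta^2}$. Then $\|DP(u)\bar Nu\|\lesssim\eta^{\theta^2}$, so applied to $P$ again it gives $|\bar N|\lesssim\eta^{\theta^3}$. Hence $\eta\gtrsim1$, which proves (3.11).

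Now let $\dot\xi$ be a unit tangent vector at $\xi^*$. It induces a variation (3.10) at time $s$, with $G=G_*$, $\bar G=\bar G_*$ and $|a|+|N|+|\bar N|\approx1$. Under (3.8) these parameters become
$$\bar\Lambda^{-\tau}a,\qquad\Lambda^{-\tau}N\Lambda^\tau,\qquad\bar\Lambda^{-\tau}\bar N\bar\Lambda^\tau.$$
Every nonzero entry grows by a factor of at least $2^\tau$. The coefficients of $\delta\gamma$ and $\delta P$ of weight at least $\omega$ are $\lesssim1$ and do not grow. The other coefficients form $D\Phi(\xi^*)\dot\xi$ and grow by at most $2^{\omega\tau}$. So (3.11) at time $s+\tau$ gives
$$2^\tau\lesssim1+2^{\omega\tau}|D\Phi(\xi^*)\dot\xi|.$$
Choose $\tau=O(\log n)$ large enough to absorb the first term. This choice does not depend on $c_1$, so we may assume $\tau\le h\le b-s$. We obtain
$$|D\Phi(\xi^*)\dot\xi|\gtrsim|\dot\xi|.\tag{3.12}$$

*The long step.* Let $e_i$ be the distance from the $i$th Gauss–Newton iterate to $\xi^*$. By (3.12) and Taylor's formula, there is $\chi=n^{O(1)}$ such that, whenever $e_i\le1/\chi$, the next step is defined and
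$$e_{i+1}\le\chi\bigl(e_i^2+|\Phi(\xi^*)|\bigr).$$
For large $c_1$, both $2\chi e_0$ and $4\chi^2|\Phi(\xi^*)|$ are at most $1/2$. Induction gives
$$2\chi e_i\le\max\{2^{-2^i},\,4\chi^2|\Phi(\xi^*)|\}.$$
By (3.9) and $b-s\le2t_1$, Step 3 ends with $|\xi-\xi^*|\lesssim2^{-(b-s)}$.

Thus $G=G_*(I+E)$, where $|E|$ and $\nu_s(z-x^*)$ are $\lesssim2^{-(b-s)}$. Let $\Delta\le(b-s)/(2\omega)$. Then $|\Lambda^{-\Delta}E\Lambda^\Delta|$ and $\nu_{s+\Delta}(z-x^*)$ are $\lesssim2^{-h/2}$, and so are at most $1/2$ for large $c_1$. Hence $(z,G\Lambda^\Delta)$ is $n^{c_2}$-adapted at time $s+\Delta$, and the corrector succeeds. We may assume $h\ge2\omega$, so one of the values of $\Delta$ tried lies between $(b-s)/(4\omega)$ and $(b-s)/(2\omega)$. $\square$

**Theorem 3.5.** *Fix $d$, and let $H=2^{2^k}$ with $k\ge1$. Let $A_0:\mathbb R^n\to\mathbb R^n$ be a polynomial map of degree at most $d$, with coefficients of modulus at most $H$, that satisfies (3.1). Given $k$ and the coefficients, the algorithm finds a point within $1/H$ of the zero of $A_0$ in $n^{O(1)}k^2$ operations.*

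*Proof.* Since $\nu_s\le\nu_{s+h}\le2^{\omega h}\nu_s$, Step 1 always succeeds when $c_2$ is large. If fewer than $h$ time units remain in the current stretch, that step leaves the stretch. Otherwise, by Lemma 3.4, the round removes a fixed fraction of the remaining length. Each stretch has length $O(2^k)$, so there are $O(n^2k)$ rounds in all.

A round consists of $O(k)$ computations of cost $n^{O(1)}$. The number $2^s$ is kept from round to round, and the numbers $2^\Delta$ are obtained by successive squaring.

By (3.1), $g_2(v)\ge|v|^2/H$. The output $x$, certified at a time $t\ge t_1$, therefore satisfies
$$|x-x^*|\le H^{1/2}2^{-t}\nu_t(x-x^*)\le H^{-2}$$
when $c_3$ is large. Now use (3.2). $\square$

Suppose that $\Theta=F+\phi$ satisfies (A2), and put $A_\Theta(x)=\nabla_y\Theta(x,y)|_{y=x}$. Convexity gives $\Theta(x,y)\ge\langle A_\Theta x,y-x\rangle$, so $A_\Theta$ is monotone. A point $x\in C$ lies in $GEP(F,\phi)$ exactly when it minimizes $\Theta(x,\cdot)$ on $C$. This is the variational inequality
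$$x\in X,\qquad\langle Ax,y-x\rangle\ge0\ \text{ for all }y\in X,\tag{3.13}$$
with $A=A_\Theta$ and $X=C$.

Likewise, for $C=\mathbb R^n$, the resolvent $T_r^{(F,\phi)}x$ used in [13] is the zero of $y\mapsto y-x+rA_\Theta y$. For polynomial $\Theta$ of fixed degree, Theorem 3.5 shows that its arithmetic cost depends on $r$ only through $\log\log r$. We now take $r$ doubly exponentially large, which removes the need for strong monotonicity.

**Theorem 3.6.** *Fix $d$. Let $A$ be a monotone polynomial map on $\mathbb R^n$ and let $\psi$ be a polynomial, both rational and of degree at most $d$. Let $X=\{x:E_0x=b_0,\ Ex\le b\}$ be a nonempty rational polyhedron with $m$ inequalities, and let $\ell$ be the input length. In $2^m(\ell+k)^{O(1)}$ operations one can decide whether (3.13) has a solution. If it does, one can also approximate its least-norm solution $p$ within $2^{-2^k}$ and find the exact sign of $\psi(p)$.*

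*The computation consists of $2^m$ independent trials of polynomial cost. At least one trial gives an answer, and every answer given is correct.*

*Proof.* Call a number *admissible* if it has the form $2^{\pm2^j}$, where $j$ is a fixed polynomial in $\ell+k$. Such a number is computed by repeated squaring. It can also be defined in a formula by $O(j)$ quadratic equations in auxiliary variables.

Let $y_r$ solve (3.13) for the map $I+rA$. As $r\to\infty$, we have $y_r\to p$ if (3.13) is solvable, and $|y_r|\to\infty$ otherwise; see [4, Chapter 23]. Let $y_{r,\rho}$ be the zero of the $1$-strongly monotone map
$$T(y)=y+rAy+\rho E_0^T(E_0y-b_0)+\rho E^T(Ey-b)_+.$$
For $x\in X$, the point $y=y_{r,\rho}$ satisfies
$$\langle y+rAy,y-x\rangle\le-\rho\bigl(|E_0y-b_0|^2+|(Ey-b)_+|^2\bigr).$$
Hence these points stay bounded as $\rho\to\infty$, and their cluster points lie in $X$ and solve the problem defining $y_r$. So $y_{r,\rho}\to y_r$.

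We apply Lemma 2.3 three times. First, there is an admissible $R$ such that, in the solvable case, $|p|\le R$ and either $\psi(p)=0$ or $|\psi(p)|\ge1/R$. Choose an admissible $\varepsilon\le2^{-2^k}/4$ so small that $|\psi(y)-\psi(p)|<1/(3R)$ whenever $|y-p|\le3\varepsilon$.

Second, there is an admissible $r$ such that $|y_r-p|\le\varepsilon$ in the solvable case and $|y_r|\ge R+2$ otherwise. Indeed, in either case the set of $r>0$ for which the inequality fails is bounded. It is defined by a formula of polynomial length with boundedly many alternations, so Lemma 2.3 bounds its supremum.

Third, for the same reason, there is an admissible $\rho$ with $|y_{r,\rho}-y_r|\le\varepsilon$.

Any point $y$ with $|T(y)|\le\varepsilon$ is within $\varepsilon$ of $y_{r,\rho}$, and it answers all the questions. The problem is solvable exactly when $|y|\le R+1$. In that case $|y-p|\le3\varepsilon$, and comparing $\psi(y)$ with $\pm1/(2R)$ gives the sign of $\psi(p)$.

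It remains to find such a point. For each set $J$ of rows of $E$, replace the last term of $T$ by $\rho E_J^T(E_Jy-b_J)$. The result $T_J$ is a $1$-strongly monotone polynomial map. A trial approximates its zero by Theorem 3.5, and answers only if $|T(y)|\le\varepsilon$.

If $J$ is the set of inequalities violated by $y_{r,\rho}$, the zero of $T_J$ is $y_{r,\rho}$. This point has norm at most $|T(0)|$. So the Lipschitz constant of $T$ within distance $1$ of it has an admissible bound, as do the coefficients of $T_J$. The trial for this $J$ therefore succeeds with an admissible $H$. $\square$

**Theorem 3.7.** *Let Assumption 2.1 hold, and let $\ell$ be the input length.*

1. *In $2^m(\ell+k)^{O(1)}$ operations one can decide whether $\Gamma\neq\emptyset$ and, if so, compute a point within $2^{-2^k}$ of $\Gamma$.*
2. *For fixed $m$, deciding whether $\Gamma\ne\emptyset$ is in $\mathrm P^{\mathrm{PosSLP}}$. For unrestricted $m$, it is in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$.*
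3. *The bounds in (2) also hold for (1.2), where $f$ is a rational polynomial of degree at most $d$ that is convex on $\mathbb R^n$, and $X$ is a rational polyhedron with $m$ inequalities.*

*Proof.* Empty constraint sets are detected by linear programming. On $X=C\times Q\times\mathbb R^{n_1}$, put
$$\psi(x,y,z)=\tfrac12\bigl(|Lx-y|^2+|x-z|^2\bigr),$$
$$A(x,y,z)=(A_{\Theta_1}x,\ A_{\Theta_2}y,\ z-Sz)+\nabla\psi(x,y,z).$$
The map $A$ is monotone on the whole space. Since $\nabla\psi$ vanishes wherever $\psi$ does, the solutions of (3.13) with $\psi=0$ are exactly the points $(x,Lx,x)$ with $x\in\Gamma$.

Let $q$ be such a solution, and let $q'$ be any solution. Then
$$0\ge\langle Aq'-Aq,q'-q\rangle\ge2\psi(q').$$
So $\Gamma\ne\emptyset$ exactly when (3.13) is solvable and $\psi$ vanishes at its least-norm solution. Theorem 3.6 now gives (1).

Lemma 2.2 gives (2). For unrestricted $m$, a nondeterministic machine guesses a successful trial, and this certifies either answer.

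For (3), a convex polynomial on a nonempty polyhedron is either unbounded below or attains its minimum [16, Theorem 1.1]. Apply Theorem 3.6 with $A=\nabla f$ and $\psi=f$. The answer to (1.2) is positive exactly when there is no minimizer or $f(p)\le0$. $\square$

## 4. Examples and hardness

We now show that PosSLP is the right oracle. A *quaternion circuit* is a list $q_1,\dots,q_M$ in which each entry is a given rational unit quaternion, the conjugate of an earlier entry, or the product of two earlier entries. We identify the quaternions with $\mathbb R^4$ and write $\mathbf i,\mathbf j,\mathbf k$ for the imaginary units. All entries of a circuit have norm one. This redundant information is what makes the following polynomial convex.

**Lemma 4.1.** *Write the gates of a quaternion circuit as $q_j=p_j(q_1,\dots,q_{j-1})$. Put $\beta_j=(115M^2)^{-j}$ and*
$$f(x)=\sum_{j=1}^M\beta_j\Bigl[5M\,|x_j-p_j(x_1,\dots,x_{j-1})|^2+\Bigl(\sum_{i\le j}|x_i|^2-j\Bigr)^2\Bigr],\qquad x\in\mathbb R^{4M}.$$
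*Then $f$ is a nonnegative quartic whose only zero is $(q_1,\dots,q_M)$, and*
$$\nabla^2f(x)\succeq\beta_M(1+|x|^2)I.$$

*Proof.* Only the last claim needs proof. We prove it by induction for the sum of the first $j$ terms, regarded as a function of $x_1,\dots,x_j$, with $\beta_j$ in place of $\beta_M$.

Write $y=(x_1,\dots,x_{j-1})$ and $z=x_j$, and consider second derivatives in a direction $(u,v)$. Every gate satisfies
$$|p_j(y)|\le1+|y|^2,\qquad|Dp_j(y)u|^2\le4(1+|y|^2)|u|^2,\qquad|D^2p_j[u,u]|\le2|u|^2.$$
Hence the second derivative of $|z-p_j(y)|^2$ is at least
$$|v|^2-\bigl(12(1+|y|^2)+4|z|\bigr)|u|^2.$$
That of $(|y|^2+|z|^2-j)^2$ is at least $4(|y|^2+|z|^2-M)(|u|^2+|v|^2)$.

In the resulting lower bound, the coefficient of $|v|^2$ is $\beta_j(M+4|y|^2+4|z|^2)$. For $j>1$, use the induction hypothesis and the inequality $20M|z|\le2|z|^2+50M^2$. They show that the coefficient of $|u|^2$ is at least
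$$\beta_j\bigl[(115M^2-60M)(1+|y|^2)-50M^2-4M+2|z|^2\bigr].$$
Both coefficients are at least $\beta_j(1+|y|^2+|z|^2)$. $\square$

**Example 4.2.** Take $q_1=(3+4\mathbf i)/5$ and $q_{j+1}=q_j^2$. Since $(3+4\mathbf i)^2\equiv3+4\mathbf i\pmod5$, the real part of $q_M$ has denominator $5^{2^{M-1}}$ in lowest terms. Lemma 4.1 gives a strongly convex quartic of encoding length $M^{O(1)}$. The only point where it is nonpositive needs at least $2^{M-1}$ bits. So convex quartics need not have compact witnesses in the sense of [16].

**Lemma 4.3.** *From a PosSLP instance one can construct, in polynomial time, a quaternion circuit whose last entry has positive $\mathbf i$-coordinate if the answer is yes, and negative $\mathbf i$-coordinate otherwise.*

*Proof.* Replace the output $a$ by $2a-1$, so that it is nonzero. If the integer circuit now has $\ell$ gates, all its values have modulus at most $2^{2^\ell}$.

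Say that a unit quaternion $q$ *codes $a$ with size $\sigma>0$ and error $e$* if
$$|q-1-\sigma a\mathbf i|\le\sigma e.$$
Let $q,q'$ code $a,a'$ with the same size and error. Suppose that $|a|,|a'|\le B$, $B\ge1$ and $\sigma B^2\le e\le1$. Then $|q-1|,|q'-1|\le2\sigma B$. The conjugate $\bar q$ codes $-a$, and $qq'$ codes $a+a'$ with size $\sigma$ and error $6e$.

For products, let $\zeta=(1+\mathbf i+\mathbf j+\mathbf k)/2$. The map $x\mapsto\zeta x\bar\zeta$ sends $\mathbf i,\mathbf j,\mathbf k$ to $\mathbf j,\mathbf k,\mathbf i$. With $p=\zeta q'\bar\zeta$, we have $qp\bar q\bar p-1=(qp-pq)\bar q\bar p$, and
$$|qp-pq-2\sigma^2aa'\mathbf k|\le6\sigma^2Be,\qquad|qp-pq|\le8\sigma^2B^2,\qquad|\bar q\bar p-1|\le4\sigma B.$$
Therefore
$$\zeta\,qp\bar q\bar p\,\bar\zeta\ \text{ codes }aa'\text{ with size }2\sigma^2\text{ and error }19Be.\tag{4.1}$$

Next we construct a very accurate code of $1$. The quaternion $(400+\mathbf i)/(400-\mathbf i)$ codes $1$ with size $\sigma=1/200$ and error $5\sigma$. Given any code of $1$ with size $\sigma\le1/200$ and error $5\sigma$, apply (4.1) to two copies of it, with $B=1$. The result $1+v$ satisfies $|v-2\sigma^2\mathbf i|\le\sigma^2$.

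Let $\sigma'\in[2\sigma^2,6\sigma^2]$ be twice the $\mathbf i$-coordinate of $v$. Since $2\operatorname{Re}v=-|v|^2$,
$$|(1+v)\,\mathbf i\,(1+v)\,\bar{\mathbf i}-1-\sigma'\mathbf i|\le2|v|^2\le18\sigma^4\le5\sigma'^2.$$
We have obtained a code of $1$ with size $\sigma'$ and error $5\sigma'$. After $2\ell+4$ repetitions, its size satisfies $\sigma\le2^{-2^{2\ell+4}}$.

Now put $B=2^{2^\ell}$ and start with the error $e=5B^2\sigma$. Simulate the integer circuit gate by gate. At each multiplication, also multiply every earlier value, including $1$, by $1$, so that all codes keep a common size. The size never increases, and each gate multiplies the error bound by at most $19B$. The final error is thus at most
$$(19B)^\ell\cdot5B^2\sigma\le\tfrac12.$$
So the $\mathbf i$-coordinate of the code of the output has the sign of the output. The construction uses $O(\ell^2)$ gates. $\square$

**Theorem 4.4.** *Fix $d\ge4$. Each of the following problems is polynomial-time Turing equivalent to PosSLP:*

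1. *deciding whether $\Gamma\ne\emptyset$ under Assumption 2.1, with at most $m$ inequalities, for any fixed $m\ge1$;*
2. *problem (1.2) for rational polynomials of degree at most $d$ that are convex on the whole space, and rational polyhedra with at most $m$ inequalities, for any fixed $m\ge0$.*

*With no bound on $m$, both problems are PosSLP-hard and lie in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$.*

*Proof.* The upper bounds are in Theorem 3.7. Given a PosSLP instance, take the circuit of Lemma 4.3 and the quartic $f$ of Lemma 4.1. Let $q$ be the zero of $f$, and let $Lx$ be the $\mathbf i$-coordinate of $x_M$. Then $0<|Lq|\le1$, and the answer to the instance is yes exactly when $Lq>0$.

For (1), take
$$C=\mathbb R^{4M},\quad Q=[0,\infty),\quad\phi_1(x,y)=f(y)-f(x),\quad F_1=F_2=\phi_2=0,\quad S=I.$$
Then $GEP(F_1,\phi_1)=\{q\}$, so $\Gamma\ne\emptyset$ exactly when $Lq>0$.

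For (2), put $\delta=\beta_M/10$ and $\tilde f(x)=f(x)-\delta(Lx)^3$. By Lemma 4.1, $\nabla^2\tilde f\succeq(\beta_M/2)I$. If $Lq>0$, then $\tilde f(q)<0$. If $Lq<0$, strong convexity gives
$$\min\tilde f\ \ge\ \tilde f(q)-\frac{|\nabla\tilde f(q)|^2}{\beta_M}=\delta|Lq|^3\Bigl(1-\frac9{10}|Lq|\Bigr)>0.$$
Thus $\tilde f$ takes a nonpositive value on $\mathbb R^{4M}$ exactly when the answer is yes. $\square$
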